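# The Proof Complexity of Ownership Refinement Types for Nested Arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujiwara et al. gave an ownership refinement type system for pointer arithmetic and nested arrays. We ask how much it can verify when the program may be rewritten and the refinement formulas are unrestricted. We study programs that search a read-only array for a pattern. Their termination, memory accesses and alias annotations must remain valid whatever integers they load, unless an assertion stops the run. The cost of a program is its size times a bound on its number of possible stack frames.

At any fixed nesting depth, we determine the least cost up to a polynomial. Without pointer stores, it is the length of a shortest resolution refutation. With pointer stores, for problems given by CNF formulas, it is the size of a smallest *extended* resolution refutation, and six pointer cells suffice. In particular, a fixed program of this kind that finds a duplicate among n+1 numbers below n needs Ω(n)-bit integers if it stores no pointers. With nested arrays, O(log n) bits suffice.

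## 1 Introduction

Ownership refinement types verify imperative programs by attaching a predicate and a fractional permission to each memory cell. ConSORT [16] introduced this combination for references. Tanaka et al. [15] let both components depend on an array index. Fujiwara et al. [7] let them depend on the indices of enclosing arrays, proved soundness in Rocq, and verified a range of matrix programs.

When such a verifier rejects a correct program, one can try richer templates, a stronger solver, ghost variables, or another algorithm. We ask what remains out of reach after all of these have been tried.

Consider an array `a[0..n]` with values in {0,…,n−1}. A double loop finds two equal cells, and verifying it means showing that the loop cannot fall through. In the model of Section 2, no fixed program without pointer stores can be verified to find the pair unless it uses integers of Ω(n) bits. This holds whatever its running time, recursion depth, auxiliary integer arrays and refinement formulas.

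```
find(m, i, T, L, R) {
  let q = take T[m] in let w = *q in assert(0 <= w < m);
  if i = m then find(m-1, 0, T, L, R) else
  let p = take T[i] in let u = *p in assert(0 <= u < m);
  if u < m-1 then { T[i] := p; T[m] := q; find(m, i+1, T, L, R) }
  else if w < m-1 then {
    T[i] := q; T[m] := p;
    let <s,t,v> = find(m, i+1, T, L, R) in
    <swap(s), swap(t), v> }             // swap exchanges i and m
  else { L[u] := p; R[u] := q; <i,m,u> }
}

solve(a) {
  let T = alloc n+1, L = alloc n, R = alloc n in   // pointer arrays
  for h in 0..n   { T[h] := a ⊞ h }
  for v in 0..n-1 { L[v] := new(v); R[v] := new(v) }
  let <s,t,v> = find(n, 0, T, L, R) in
  let p = take L[v] in alias(p = a ⊞ s);
  let q = take R[v] in alias(q = a ⊞ t);
  report(<s,t,v>, a)
}
```
*Figure 1. A motivating example. `<s,t,v>` is one integer written in base n+1, and `new(v)` allocates a cell holding v.*

The program in Figure 1, however, is well typed and uses integers of O(log n) bits. Nested arrays help although neither the input nor the specification contains one.

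The reason is that the output types of a function cannot mention its result. So `find` cannot return v together with the fact that two cells hold v. But the type of `L` can say that *row v points to a cell holding v, for every v*. The callee overwrites one row and returns its number, and the caller recovers the fact with an alias expression.

### Contributions

For the class of programs defined in Section 2.3, we prove three results.

1. Without pointer stores, the type system has exactly the strength of resolution, for inputs of any fixed dimension (Theorem 2).
2. With pointer stores, it has exactly the strength of extended resolution on CNF formulas, at every fixed depth of at least two (Theorem 5). Nesting beyond depth two therefore gains at most a polynomial.
3. Finding a duplicate separates the two cases exponentially (Theorem 9).

### Organization

Section 2 defines the setting, and Sections 3–5 present the three results. Section 6 discusses their scope, Section 7 covers related work, and Section 8 concludes. The longer proofs are in Appendix A.

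## 2 Target Language and Type System

### 2.1 Syntax and Types

We use the core calculus of [7]. It has recursive first-order functions, let bindings, integer subtraction and branching, null, allocation, loads `*y`, stores `x := y`, pointer shifts `y ⊞ z`, and `assert(φ)`. The expressions `alias(x = y ⊞ z)` and `alias(x = *y)` abort the run if the equality fails, and the type system does not exclude this outcome. Programs cannot branch on pointers.

A type is {ν : int | φ} or Πz.(τ ref^r), where the ownership r ∈ [0,1] and the element type τ may depend on the index z. A judgment Γ ⊢ e : τ ⇒ Γ′ has an input environment Γ. We call Γ′, res : τ its *output environment*. The relevant features of the rules are these.

- *Addition* of types adds ownerships and conjoins refinements at every index.
- *Subtyping* lowers ownerships and weakens refinements.
- *Emptiness:* under ownership 0, inner ownerships are 0 and refinements are trivial.
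- *Scope:* types mention only indices and integer variables. The output environment mentions neither the value of res nor any variable bound inside e.
- *Calls* replace the types of the arguments by the callee's output types and leave the other bindings untouched.

Subtyping is transitive, so we assume that no derivation uses subsumption twice in a row.

We use three abbreviations. Each shifts a pointer, accesses a cell, and returns ownership through an alias expression that always succeeds. The read `a[i]` records the integer read in the type of `a`. The expression `take T[i]` loads a pointer and moves its type out of row i. The statement `T[i] := p` stores a value and moves its type in.

We write cell^q(φ) for the type with ownership q and refinement φ at offset 0, and nothing elsewhere. As in [7], emptiness conditions and copies of integer arguments are implicit. Loops and further arithmetic stand for recursive functions, and arithmetic functions are typed by their graphs.

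### 2.2 Paths

Let ρ assign values to the variables in scope. It *satisfies* Γ if the values have the right kind, integer or pointer, and the integers satisfy their refinements.

A *path* is a tuple π = (x, i₁,…,i_t), t ≥ 1, at which the type of x has positive ownership under ρ. It denotes the cell x[i₁]…[i_t]. By emptiness, the prefixes of a path with at least one index are paths. A path that ends at an integer type is a *leaf path*, and K(π) is the set of integers its refinement allows. Paths, their ownerships and their sets depend only on the integers in ρ.

A *step* is an application of a rule other than those for general let and for calls. We count each use of subtyping, and the dropping of a local variable, as a step. We sort the old and new paths of a step into *groups* as follows, omitting tuples that are not paths.

| Step | Old paths | New paths |
|---|---|---|
| variable x | (x,w) | (x,w), (res,w) |
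| `let x = y ⊞ z` | (y,i+z,w) | (y,i+z,w), (x,i,w) |
| pointer load `let x = *y` | (y,0,w) | (y,0,w), (x,w) |
| pointer store `x := y` | (y,w) | (y,w), (x,0,w) |
| `alias(x = y ⊞ z)` | (x,i,w), (y,i+z,w) | the same |
| `alias(x = *y)` | (x,w), (y,0,w) | the same |

Here w is a sequence of indices, which may be empty only in the two rows with ⊞. A pointer store discards the old proper extensions of (x,0). Every other new path is grouped with the old path of the same name.

**Lemma 1 (Steps).** *Suppose that ρ satisfies the environment before a step, and that an integer load through π returns some u ∈ K(π). Then the step is not a failing assertion, and the new values satisfy the new environment. A load or store through x requires (x,0) to be a path, with ownership 1 for a store. In each group, the total ownership does not increase, and every new set contains the intersection of the old sets. There are only two exceptions.*

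1. *An allocation creates paths of ownership 1 to the new cells, with set {0} for integer cells.*
2. *Loading or storing an integer u through π changes K(π) to {u}.*

*Proof.* The first four rows of the table come from rules that split a type by addition. The last two come from rules that equate two sums. By emptiness, an omitted tuple contributes ownership 0 and a trivial refinement. Subtyping only lowers ownerships and enlarges sets. The exceptions and the access requirements are the premises of the allocation, load and store rules. Each new integer refinement records the value just computed, records the branch just taken, or is implied by an existing refinement. An assertion is implied by its environment. ∎

### 2.3 Search Problems and Solvers

A *search problem* F of dimension d consists of:

- the index set I of a d-dimensional array with distinct rows;
- an alphabet Σ = {0,…,|Σ|−1};
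- patterns P_j for j in a finite set J ⊂ ℕ, each a partial map from I to Σ.

The task is to find a pattern that the input matches. Put ‖F‖ = |I| + |Σ| + max J.

A CNF formula is a one-dimensional problem over {0,1} in which P_j falsifies clause j. The problem Dup_n has I = {0,…,n}, Σ = {0,…,n−1}, and a pattern {s ↦ v, t ↦ v} numbered ⟨s,t,v⟩ for all s ≠ t and all v.

Fix B ≥ ‖F‖, and call the integers in [−B,B] *words*. A *blind run* is a run in which each integer load returns an arbitrary word.

**Definition (Solver).** A *solver* for F is a well-typed set D of functions, with a bound B. It contains `solve(a)` and may call an external function `report(j,a)`, which ends the run.

The parameter of `solve` has ownership 1 of the whole input and refinement ν ∈ Σ. The type of `report` requires j ∈ J, ownership 1/2 of the cells in the domain of P_j and of the pointers leading to them, and that these cells match P_j. Its result type is {ν | ⊥}, and it returns no ownership.

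Every blind run of `solve` must:

1. be finite, and end at a failed assertion or at a call of `report` on the input pointer;
2. never write to the input;
3. bind variables only to words and to pointers whose offsets are words.

Let |D| be the number of subexpressions, and let k ≥ 2 bound the number of variables in scope. The *cost* of the solver is |D|·(kB)^k. Its *depth* is the largest nesting of reference types in its typing. It is *static* if it contains no pointer store and no nested allocation.

Time, heap space, stack depth and the size of formulas are free. A fixed program has polynomial cost exactly when B is polynomial.

Some condition like the first is necessary. The type system proves partial correctness and trusts alias expressions, so a program could otherwise dispose of any difficult branch by looping or by a false alias. Blind runs leave all reasoning about array contents to the types. A solver can still use such reasoning to establish termination or aliasing: after a load, it may assert whatever the type says about the value.

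### 2.4 Refutations

A *box* is a product X = ∏_{i∈I} X_i with X_i ⊆ Σ. The *slice* X[i:=u] replaces X_i by {u}. We identify a pattern with the box of inputs that match it.

A *box refutation* of F is a list of boxes ending in Σ^I. Each box is empty, is contained in a pattern, or is contained in the union of two earlier boxes.

Suppose X ⊆ Y ∪ Z, with X contained in neither. If X_i ⊄ Y_i and X_h ⊄ Z_h, then i = h, since otherwise some point of X lies outside both. Hence there is an i such that

X_i ⊆ Y_i ∪ Z_i, and X_h ⊆ Y_h ∩ Z_h for all h ≠ i.  (1)

For a CNF formula, nonempty boxes are the falsifying sets of clauses. By (1), box refutations are then resolution refutations with weakening.

*Extended resolution* (ER) first introduces new variables by definitions x ↔ (ℓ ∧ ℓ′), where ℓ and ℓ′ are literals on earlier variables. It then refutes the original and defining clauses by resolution.

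## 3 Solvers without Pointer Stores

**Theorem 2.** *Let F have dimension d. A static solver of cost c yields a box refutation of length c^{O(d)}. Conversely, for fixed d, a box refutation of length L yields a static solver of cost polynomial in L and ‖F‖.*

### 3.1 From Refutations to Solvers

For each box X in the refutation, define a function f_X(a). Its parameter has ownership 1 and refinement X, it returns no ownership, and its result type is {ν | ⊥}.

- If X is empty, it reads a cell whose set is empty and asserts false.
- Otherwise, if X ⊆ P_j, it reports j.
- Otherwise X ⊆ Y ∪ Z for earlier Y and Z. If X lies in one of them, it calls that function. If not, it takes i from (1), reads u = a[i], and asserts u ∈ Σ. It then calls f_Y if u ∈ Y_i, and f_Z otherwise.

Every call is typed by subsumption. The membership test is a chain of at most |Σ| functions with one comparison each. Calls among the f_X go backwards in the list, so blind runs end as required. We have k = O(d) and B = O(‖F‖). Taking f_{Σ^I} as `solve` proves the converse part of Theorem 2.

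### 3.2 From Solvers to Refutations

The difficulty in this direction is that a solver may allocate and share auxiliary arrays, and may return pointers whose targets the caller does not know.

Blind runs of a static solver need no heap. Write a non-null pointer as an *address* (b; i₁,…,i_t), with a *root* b. The input pointer is (in; 0), and the input cell at i ∈ I is (in; i). A shift adds to the last index, a pointer load appends 0, and an allocation returns (b; 0) for any fresh b. Stores have no effect. Addresses other than the input cells are *scratch* addresses.

In this semantics, call (e,ρ) *good* if every run of e from ρ:

- is finite, and uses only words and addresses with at most d indices, all of them words;
- accesses no null pointer and fails no alias check;
- stores nothing under the root in, and passes only (in; 0) to `report`.

The body of `solve` is good at the input pointer.

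A *fresh copy* of an address replaces its root by one that differs from in and does not occur in ρ. Let Out(e,ρ) be the set of values that runs of e can return. If it contains two different pointers, we add all fresh copies of its addresses. The next lemma says that an undetermined pointer may be treated as pointing to a new array.

**Lemma 3 (Forgetting).** *Let e be `let x = e₀ in e₁`, where e₀ may be a call. If (e,ρ) is good and v ∈ Out(e₀,ρ), then (e₁,ρ[x↦v]) is good. Its longest run is shorter than that of (e,ρ), and Out(e₁,ρ[x↦v]) ⊆ Out(e,ρ).*

The *resource* of Γ under ρ is a pair R = (o,K). For an address ℓ, o(ℓ) is the total ownership of the leaf paths denoting ℓ. The set K(ℓ) consists of the words allowed by all these paths, restricted to Σ if ℓ is an input cell. Paths starting at null denote nothing. The box of R is X(R) = ∏_i K(in; i). We call R *consistent* if o(ℓ) ≤ 1 and K(ℓ) ≠ ∅ at every scratch address.

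We build a single list of boxes that obeys the rules of a refutation, starting with the empty box. A box is *refuted* if it is contained in a member of the list. For R = (o,K) and R′ = (o′,K′), write R ⇝ R′ if both of the following hold:

- **(a)** For every scratch address ℓ whose root occurs in ρ, we have o′(ℓ) ≤ o(ℓ). If o(ℓ) < 1, then also K(ℓ) ⊆ K′(ℓ).
- **(b)** For every i ∈ I and u ∈ X(R)_i ∖ X(R′)_i, the slice X(R)[i:=u] is refuted.

Thus nothing is learned about shared scratch cells, and everything learned about the input has been proved.

A *live state* is a node Γ ⊢ e : τ ⇒ Γ′ of the derivation together with ρ, such that (e,ρ) is good, ρ satisfies Γ, and the resource R of Γ is consistent. Write R^v for the resource of the output environment under ρ[res↦v].

**Lemma 4 (Dichotomy).** *There is a list of length c^{O(d)} such that every live state satisfies one of the following.*

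- **(A)** *X(R) is refuted.*
- **(B)** *For some v ∈ Out(e,ρ), the assignment ρ[res↦v] satisfies the output environment, R^v is consistent, and R ⇝ R^v.*

The initial state of `solve` is live and has box Σ^I. None of its runs returns, so (B) fails. Hence Σ^I is refuted, which completes the proof of Theorem 2. ∎

## 4 Solvers with Pointer Stores

**Theorem 5.** *Let F be a CNF formula. An ER refutation of size L yields a solver of depth two that allocates six pointer cells and has cost polynomial in L and ‖F‖. Conversely, a solver of depth d and cost c yields an ER refutation of size c^{O(d)}.*

**Corollary 6.** *Fix d ≥ 2. On CNF formulas, solvers of depth d can be replaced by solvers of depth two with a polynomial increase in cost. Unless NP = coNP, no polynomial in ‖F‖ bounds the least cost of a depth-d solver for all unsatisfiable F.*

The first statement combines the two directions of the theorem. For the second, such a bound would give every unsatisfiable formula a polynomial-size ER refutation.

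### 4.1 From Refutations to Solvers

Let x₀,…,x_{n−1} be the variables of F, and let x_n,…,x_{N−1} be the new variables. Write the definition of x_t as x_{v(t,0)} = g_t(x_{v(t,1)}, x_{v(t,2)}), where v(t,0) = t. A *violation below t* is an integer coding (t′,b₀,b₁,b₂), where n ≤ t′ < t, the b_s are bits, and b₀ ≠ g_{t′}(b₁,b₂).

We keep x_h in `a[h]` for h < n and in an auxiliary array `y[h]` otherwise. Let loc(h) be the corresponding shifted pointer. Put ε = 1/(6N+6) and q_t = 1 − 3tε. Then q_N ≥ 1/2 ≥ 3ε.

The six pointer cells form an array `W`. For s ∈ {0,1,2} and b ∈ {0,1}, row 2s+b has type cell^ε(ν = b). The function `solve` allocates `y`, points each row of `W` to a new cell holding the right bit, and calls G_n.

For n ≤ t ≤ N, the function G_t(a,y,W) has the following type. It takes ownership q_t of each x_h with h < t and ownership 1 of the others, all known to be bits. It preserves the type of `W`, returns no other ownership, and returns a violation below t.

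**The last function.** We build G_N from the resolution part of the refutation as in Section 3.1, with ownership q_N in place of 1. At a clause of F, it reports. At a defining clause of x_t, it executes the following for s = 0,1,2, giving `p` ownership ε:

```
let p = loc(v(t,s)) in let b_s = *p in assert(b_s is a bit);
W[2s + b_s] := p
```

The stored pointer has the type that its row requires. The function then asserts b₀ ≠ g_t(b₁,b₂), which follows from the current box, and returns (t,b₀,b₁,b₂).

**The other functions.** For t < N, the function G_t is:

```
let p_1 = loc(v(t,1)) in let u_1 = *p_1 in assert(u_1 is a bit);
let p_2 = loc(v(t,2)) in let u_2 = *p_2 in assert(u_2 is a bit);
let u_0 = g_t(u_1, u_2) in y[t] := u_0; let p_0 = loc(t) in
// p_s : cell^ε(ν = u_s) for s = 0,1,2
let (t', b_0, b_1, b_2) = G_{t+1}(a, y, W) in
if t' < t then (t', b_0, b_1, b_2) else
for the first s with b_s != u_s:
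  let p = take W[2s + b_s] in     // p : cell^ε(ν = b_s)
  alias(p = p_s ⊞ 0);             // p_s : cell^2ε(⊥)
  let w = *p_s in assert(false); w
```

The pointers p_s leave at least q_{t+1} on each cell, so the call is well typed, and their types survive it. If t′ = t, then the b_s violate the definition while the u_s satisfy it, so a suitable s exists. The alias expression conjoins two contradictory refinements. The last load therefore makes the environment inconsistent, which justifies the assertion and any output type.

**Blind runs.** By downward induction on t, whenever G_t returns (t′,b₀,b₁,b₂) in a blind run, this is a violation below t, and `W[2s+b_s]` holds loc(v(t′,s)) for each s. Hence every alias check succeeds. There are no violations below n, so G_n never returns. All runs are finite, all accesses are in bounds, and the input is never written. Finally, k is constant and B = O(N + ‖F‖). This proves the first half of Theorem 5.

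### 4.2 From Solvers to Refutations

We first remove pointers, leaving a program that only copies values and uses equations between them.

A *typed run* is a blind run in which each integer load through π returns a member of K(π). Lemma 1 applies to all its steps. In this section, a *state* is a node of the derivation together with values for the integer variables in scope, such that the pair occurs in some typed run. Control does not depend on pointers, so a state determines the typed runs of its expression. The *result* of such a run is the integer it returns, or a fixed token if it returns a pointer.

We treat leaf paths as *registers*. A *term* is a register, a word, or a symbol x_i standing for input cell i. Each step gives every new register a *source*. This is the word written if the step stores to or allocates that register, and a fixed old register of its group otherwise.

Following sources backwards along a run *traces* a term to an earlier term. Words and symbols trace to themselves, as do the registers that a caller keeps during a call. We identify the initial register (a,i) with x_i.

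An alias step *uses* the equation π = π′ for each group with two old registers. A call `report(j,a)` uses (a,i) = x_i for each i in the domain of P_j.

**Lemma 7 (Tracing).** *In a typed run of `solve`, each environment has at most (k+1)(4B+1)^d registers. The two sides of every equation used trace to the same term at the start of the run.*

For a state s, let Req(s) be the set of equations used by its typed runs, traced back to s. Let S(s,w) be the set of tracing maps of its typed runs with result w.

Fix an input x. An assignment y of words to registers extends to all terms by y(u) = u for words u, and by reading symbols from x. It *fits* an environment if y(π) ∈ K(π) for every register π. We say that y′ *follows* y along a set S of tracing maps if, for all terms α and β,

y(σα) = y(σβ) for all σ ∈ S  implies  y′(α) = y′(β).

**Lemma 8 (Summaries).** *Suppose that x matches no pattern, and that y fits the input environment of s and satisfies Req(s). Then there are a result w with S(s,w) ≠ ∅ and an assignment y′ that fits the output environment and follows y along S(s,w).*

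At the initial state, y = x satisfies Req by Lemma 7, and there is no result. So Lemma 8 shows that F is unsatisfiable. To turn this argument into an ER refutation, we use the following standard facts about the bounded arithmetic theory S¹₂.

- S¹₂ proves induction up to the length of a string for Π^b_1 (that is, coNP) formulas [2].
- Suppose that certificates can be checked in polynomial time, and that S¹₂ proves that every CNF formula with a certificate is unsatisfiable. Then every certificate yields an ER refutation of polynomial size [3, 5, 9].

**Certificates.** The evaluation of a state consists of a bounded number of *phases*. Each phase is a step or the evaluation of a subordinate state. The relation "follows" depends on S(s,w) only through

T(s,w) = {(α, β, σα, σβ) : σ ∈ S(s,w)}.

A certificate lists the states, with subordinate states first. For each state it lists the phases, registers, sets of words, sources and possible results, together with Req(s) and the relations T(s,w). There are at most 2|D|(2B+1)^k states, so by Lemma 7 the certificate has size c^{O(d)}.

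The argument uses only the following properties of these data, all checkable in polynomial time. We accept any data that have them.

1. The sets at each step obey Lemma 1. The sets at a report force its pattern.
2. Every possible loaded word or result of a phase leads to a listed next phase, or to a listed result of the state.
3. T(s,w) contains the composite relation of each sequence of phases with result w. Req(s) contains the traces of the equations required by each phase.
4. Words and symbols trace to themselves. The traces of a register paired with a word do not depend on that word.
5. The initial state has registers (a,i) with sets {0,1}, no result, and only trivial required equations.

**Formalization.** Given x, y and w, the existence of y′ in Lemma 8 can be decided in polynomial time. List the equations that y′ is forced to satisfy. Start with each register's set, and with singletons for words and symbols. While the two sides of an equation have different sets, replace both by their intersection. Any suitable y′ stays within the sets. If none becomes empty, their least elements form a suitable y′. Both facts follow by induction on the polynomially many rounds.

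Consequently, "Lemma 8 holds for the first t listed states" is a Π^b_1 formula. The inductive step in Appendix A.4 computes y′ in polynomial time from a bounded number of uses of the hypothesis, and verifies it by properties 1–4. So S¹₂ proves the soundness of certificates. This gives an ER refutation of size c^{O(d)} and completes the proof of Theorem 5. ∎

## 5 Finding a Duplicate

**Theorem 9.** *Every static solver for Dup_n has cost 2^{Ω(n)}. If |D| and k are bounded independently of n, then log B = Ω(n). In contrast, Figure 1 is a solver of depth two with constant |D| and k and with B = O(n³).*

The lower bound follows from Theorem 2 and the next lemma. The lemma is Haken's theorem [8] stated for boxes. Since our alphabet is not Boolean, Appendix A.5 repeats the proof of Beame and Pitassi [1] in this form.

**Lemma 10.** *For n ≥ 10, every box refutation of Dup_n has length at least (20/19)^{⌊n/2⌋}.*

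It remains to check Figure 1.

**Typing.** Let Tab(m,φ) be the type of a fully owned array of m pointers whose row h has type cell¹(φ). The function `find` requires 0 ≤ i ≤ m ≤ n and

- T : Tab(m+1, 0 ≤ ν < m ∧ (h < i ⇒ ν < m−1)),
- L, R : Tab(n, ν = h).

It consumes `T` and preserves the types of `L` and `R`. It returns ⟨s,t,v⟩ with 0 ≤ s,t ≤ m, s ≠ t and 0 ≤ v < m.

Both assertions follow from the type of `T`, and the first implies m ≥ 1. If i = m, rows 0,…,m−1 point to values below m−1, as the recursive call requires. In the next two branches, row i receives a pointer to a value below m−1. Exchanging i and m preserves the result type. In the last branch u = w = m−1, so `p` and `q` have the type of row u of `L` and `R`.

In `solve`, before iteration h of the first loop, `a` owns [h,n] and the rows of `T` below h each own one cell. The second loop fills `L` and `R` in the same way. After the call, the two alias expressions give `a` ownership of the distinct cells s and t, with refinement ν = v. This types the report.

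**Blind runs.** The pair (m, m−i) decreases lexicographically at each recursive call, and the first assertion fails if m = 0. The assertions keep all indices in range and all computed integers within O(n³).

Suppose that `find` returns ⟨s,t,v⟩. Then `L[v]` and `R[v]` hold the pointers that `T[s]` and `T[t]` held on entry. This is immediate in the last branch. It follows by induction in the others, since `swap` undoes the exchange of rows. So both alias checks in `solve` succeed, whatever values were loaded. The input is never written. ∎

## 6 Discussion

**What can be improved.** The lower bounds concern the existence of typing derivations, so better templates or constraint solvers cannot overcome them. On CNF problems, going superpolynomially beyond ER at fixed depth requires either different typing rules or a weaker condition on blind runs. In the other direction, an unconditional superpolynomial lower bound for depth-two solvers on CNF formulas would be one for ER, which is a long-standing open problem.

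**Limitations.** Our results concern search problems, the blind-run condition and the stated cost measure. They do not cover the syntax extensions in the implementation of [7]. We do not claim that its templates find our typings, or that it inserts our alias expressions automatically. The fractions in Section 4.1 depend on the refutation. Figure 1 needs only ownerships 0 and 1, apart from the type of `report`.

## 7 Related Work

**ConSORT and its extensions.** The systems of [16, 15, 7] come with soundness proofs and experiments. Fujiwara et al. note that their inference is incomplete, and Tanaka et al. give particular programs that their templates or types reject. Our lower bounds cover all solvers for a task. Tanaka et al.'s formal system already admits arrays of pointers, so our dividing line is the use of pointer stores and does not coincide with the boundary between their system and that of [7].

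**Array abstractions.** Monniaux and Gonnord [11] study invariants that relate a distinguished cell to scalar variables. They observe that discarding a scalar can lose information about the array. The scope restriction on output types causes the same kind of loss, and Theorem 2 measures what remains provable.

**Search problems and proofs.** Resolution corresponds to search procedures that remember only a partial assignment, as shown by Razborov [14] and Pudlák [13]. Section 3.1 applies that correspondence. The new part of Theorem 2 is that recursion, mutable arrays, fractions and returned pointers add at most a polynomial. Krajíček, Skelley and Thapen [10] relate verifiable recursive programs to bounded arithmetic. Fleming et al. [6] obtain proof systems from reductions whose correctness has extended Frege proofs.

The removal of one value at a time in Figure 1 comes from Cook's ER proof of the pigeonhole principle [4]. Section 4.1 resembles the elimination of extension variables by substitution [5]. Tracing equations backwards through procedures is familiar from the analysis of Herbrand equalities [12].

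## 8 Conclusion

For solvers satisfying the blind-run condition, at fixed nesting depth, we identified the type system of Fujiwara et al. with two classical proof systems. It corresponds to resolution without pointer stores, and on CNF formulas to extended resolution with them. Nested arrays thus reduce the cost of verification exponentially even for a flat input, while further nesting gains at most a polynomial on CNF formulas. The case of depth growing with the problem remains open.

## Appendix A Proofs

### A.1 Proof of Lemma 3

Runs branch finitely up to the names of fresh roots, so a good pair has a longest run by König's lemma. We count entering a let or a call towards the length of a run. If some run of e₀ returns v, every run of e₁ extends that run, and the claims follow.

Otherwise v is a fresh copy of a returned address p₁, and some p₂ ≠ p₁ is also returned. Run e₁ from v, p₁ and p₂ with the same loaded integers. The three runs take the same branches. Each pointer with the root of v has the form f(v), where f is a sequence of shifts and pointer loads. Its counterparts in the other two runs are f(p₁) and f(p₂). All remaining values agree.

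Since f is injective, f(p₁) ≠ f(p₂). Therefore f(v) is never compared with a pointer of another root or with null, since the check would fail in one of the two good runs. For the same reason it is never passed to `report`. A comparison of f(v) with g(v) succeeds because it succeeds for p₁, which has the same indices. The run from v has the same length, integers and indices as the run from p₁, and it stores nothing under in. So the pair is good and its runs are short enough.

If the run from v returns f(v), then e can return both f(p₁) and f(p₂), so the fresh copy f(v) is in Out(e,ρ). Any other value it returns is also returned from p₁. Finally, Out(e,ρ) is closed under the rule that adds fresh copies, which gives the inclusion. ∎

### A.2 Proof of Lemma 4

Put M = |I||Σ|. Call (o′,K′) *weaker* than (o,K) if o′ ≤ o and K′ ⊇ K everywhere. Weakening preserves consistency. We have R ⇝ R′ whenever R′ is weaker than R, and the right side of ⇝ may always be weakened. We use two further facts.

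**Pullback.** *Suppose R ⇝ R′, Z ⊆ X(R) is a box, and Z ∩ X(R′) is refuted. Then Z can be refuted with at most M more boxes.*

Assume Z is nonempty, and remove the values in Z_i ∖ X(R′)_i one at a time. By (b), each box of the resulting chain lies in the union of the next box and a refuted slice. Append the chain in reverse order.

**Transitivity.** *If R ⇝ R′ ⇝ R″, then R ⇝ R″ after adding at most M² boxes.*

Condition (a) composes, because o(ℓ) < 1 implies o′(ℓ) < 1. For (b), let u ∈ X(R)_i ∖ X(R″)_i. The intersection of X(R)[i:=u] with X(R′) is empty or lies in the refuted slice X(R′)[i:=u]. Apply pullback.

We now treat live states by induction on the length of the longest run, and then on the height of the derivation. States that differ only by a renaming of roots other than in have the same boxes and are treated once.

Most cases use the following observation. Suppose that evaluation continues in an earlier live state with resource R₁, that R ⇝ R₁, and that its set Out lies in ours. Then (A) for that state gives (A) for ours by pullback. Likewise (B) gives (B) by transitivity, since dropping a local variable or applying subtyping only weakens the output.

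**Variable.** Lemma 1 gives (B), with v the value of the variable.

**Report.** The argument is the input pointer, so X(R) ⊆ P_j. Append P_j to obtain (A).

**Steps other than integer loads.** We apply Lemma 1 and the observation. An allocation changes only a fresh root, where ownership is at most 1 and the value 0 is allowed. An integer store writes a word to a scratch address through a path of ownership 1. By consistency no other path denotes that address, so its set becomes a singleton. Condition (a) places no constraint on that set. In the remaining steps, alias checks succeed by goodness, so the paths in each group denote the same address or nothing. Hence R₁ is weaker than R.

**General let.** Apply the induction hypothesis to e₀. Case (A) gives (A). Case (B) gives a value v and a consistent R₁ with R ⇝ R₁. By Lemma 3, the observation applies to the continuation at v.

**Call.** Split R into the resource R₀ = (o₀,K₀) of the arguments and the resource Q of the other bindings. Resources combine by adding ownerships and intersecting sets. The callee's state is live. If it satisfies (A), then X(R) ⊆ X(R₀) is refuted.

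Otherwise it gives v and R₀^v = (o₀^v,K₀^v). If v has a new root, rename that root away from ρ. Let R₁ combine R₀^v with Q, and consider a scratch address ℓ whose root occurs in ρ. If the callee cannot see this root, both R₀ and R₀^v are trivial at ℓ. So in every case o₀^v(ℓ) ≤ o₀(ℓ).

If Q owns part of ℓ, then o₀(ℓ) < 1 and K₀(ℓ) ⊆ K₀^v(ℓ), so the combined set stays nonempty. Otherwise the combined set is K₀^v(ℓ), which is nonempty. On all other roots Q is trivial. Thus R₁ is consistent.

Conditions (a) and (b) for R ⇝ R₁ follow from those for R₀ ⇝ R₀^v, because o₀ ≤ o and X(R) ⊆ X(R₀). Apply Lemma 3 and the observation.

**Integer load from ℓ.** Each u ∈ K(ℓ) gives a live successor. Its resource R_u is R with K(ℓ) replaced by {u}.

If this successor satisfies (A), then X(R_u) is refuted. By pullback, the same holds if it satisfies (B) with an empty output box. Let U be the set of the remaining values u. For each u ∈ U we have v_u ∈ Out(e,ρ) such that R_u ⇝ R^{v_u}, where R^{v_u} is consistent and has a nonempty box. By the scope restriction, *R^{v_u} depends on u only through v_u*.

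If ℓ is scratch and U ≠ K(ℓ), then X(R) = X(R_u) is refuted for some u. If ℓ is an input cell and U is empty, then X(R) is a union of at most |Σ| refuted slices, which we join one at a time. Both cases give (A). In all other cases U is nonempty.

We choose one v such that R_u ⇝ R^v for all u ∈ U. If the result is an integer, or all v_u are equal, any v_u will do. Otherwise let v be a fresh copy of a non-null v_u, so that v ∈ Out(e,ρ). Outside its new root, R^v is weaker than every R^{v_{u′}} with u′ ∈ U. At the new root, each address is denoted by at most one path. That path allows some word, because it does so in R^{v_u}. Hence R^v is consistent.

It remains to show R ⇝ R^v. At addresses other than ℓ, condition (a) follows from any u ∈ U. If ℓ is scratch and o(ℓ) < 1, then R^v allows every u ∈ U = K(ℓ) at ℓ, as required.

Condition (b) is immediate if ℓ is scratch. If ℓ is an input cell, the slice to be refuted is the union of its intersections with the boxes X(R_u). For u ∉ U, this intersection is refuted because X(R_u) is. For u ∈ U, it is empty or refuted by R_u ⇝ R^v. Joining these intersections gives (B).

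**Counting.** Each state adds O(M²) boxes, and M ≤ B² ≤ c. There are at most 2|D| nodes. Up to renaming, each of the at most k variables holds a word, null, or an address with one of k+1 roots and at most d word indices. The list therefore has length c^{O(d)}. ∎

### A.3 Proof of Lemma 7

Consider the paths of the current environment together with those kept by suspended callers. The *content* of input cell i is the symbol x_i. The content of any other integer cell is the word last written there, initially 0. We show by induction on the run that:

1. every path denotes an allocated cell;
2. the paths denoting any one cell have total ownership at most 1;
3. every register traces back to the content of its cell.

These hold initially. Calls and returns only rename paths. An allocation creates one path to each new cell, with source 0 for an integer cell. In any other step except a store, the heap is unchanged. The paths of each group denote the same cell, because alias checks succeed in blind runs. Every new path has an old path in its group, so Lemma 1 preserves the three statements.

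At a store through x, the path (x,0) has ownership 1, so no other path denotes its cell. Since prefixes of paths are paths, only extensions of (x,0) pass through that cell. An integer store therefore changes the content seen by exactly one register, whose source is the word written. A pointer store discards the old extensions. Each new path (x,0,w) denotes the cell of the old path (y,w), from which it takes its ownership and source. All other paths keep their cells.

By statement 3, the two sides of an alias equation trace to the same term. So do those of a report equation, since the argument is the input pointer and the input is never written.

Offsets are words and blocks have length at most B. By statement 1, every index in a path lies in [−2B,2B], which bounds the number of registers. ∎

### A.4 Proof of Lemma 8

The relation "follows" has three properties.

1. *Steps.* The assignment y∘σ follows y along {σ}.
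2. *Composition.* Suppose y₁ follows y along S, and y₂ follows y₁ along S′. Then y₂ follows y along any set containing all composites. Indeed, if y satisfies all composite traces of an equation, then y₁ satisfies all its traces along S′, and so y₂ satisfies the equation.
3. *Frames.* Suppose y′ follows y along a nonempty S, and z assigns words to further registers that trace to themselves. Then y′ ∪ z follows y ∪ z. To see this, replace each of those registers in an equation by its value under z.

We use induction on the length of the longest typed run of s, and then on the height of its derivation. We pass through the phases of s in order. Throughout, we maintain an assignment that fits the current environment and follows y along the phases chosen so far. This assignment satisfies the equations required by the next phase, because all their traces belong to Req(s).

For a step, compose the assignment with the step's source map. At an integer load through π, choose the branch that returns the current value of π, which is a word in K(π). The new assignment fits by Lemma 1. In particular, at an alias step the old registers of each group have equal values, so this value lies in the intersection of their sets.

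For a subordinate state, apply the induction hypothesis and continue with the result it provides. For a call, the frame property restores the caller's other registers.

A report cannot be reached. Its equations and sets would force x to match a pattern.

Thus the last phase ends with some result w. By composition, the final assignment follows y along S(s,w). ∎

### A.5 Proof of Lemma 10

A nonempty box X *excludes* the pair (i,v) if v ∉ X_i. We first show that, for m ≥ 5, every refutation of Dup_m contains a box that excludes at least 2(m+1)²/9 pairs.

Let μ(X) be the set of positions i such that some point of X is injective outside i. For a box inside a pattern, |μ| ≤ 2. For the full box, |μ| = m+1. If X ⊆ Y ∪ Z, then μ(X) ⊆ μ(Y) ∪ μ(Z). So the first box X with |μ(X)| > (m+1)/3 has |μ(X)| ≤ 2(m+1)/3.

Take i ∈ μ(X), witnessed by a point f, and take j ∉ μ(X). If f(j) ∈ X_i, then f[i ↦ f(j)] is a point of X that is injective outside j, which is impossible. So X excludes (i,f(j)). These pairs are distinct, and there are |μ(X)|(m+1−|μ(X)|) ≥ 2(m+1)²/9 of them.

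Now take a refutation of Dup_n of length L. Call a nonempty box *wide* if it excludes at least n(n+1)/20 pairs. There are at most n(n+1) pairs, so some pair (i,v) is excluded by at least 1/20 of the wide boxes.

Fix position i to v, and remove v from all other positions. This sends each pattern to a pattern or to the empty box, and it preserves inclusions in unions. After renaming, it yields a refutation of Dup_{n−1}. Boxes that exclude (i,v) become empty, and no box becomes wide.

Repeat this ⌊n/2⌋ times, keeping the same threshold. The remaining refutation has a box that excludes at least (n+2)²/18 pairs, and this box is wide. Hence L·(19/20)^{⌊n/2⌋} ≥ 1. ∎
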